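# State-blind clause tableaux check exactly the co-Büchi properties of ATL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerrito proposed to model check ATL⁺ with tableaux whose vertices are disjunctions of assertions "φ holds at state s". Her Next rule advances all assertions at once, and a cycle is judged by its formulae, regardless of their states. We determine which ATL\* formulae can be checked in this way on finite models. We allow any finite system of rules that analyse assertions separately, and any state-blind criterion, computable or not, under which a failing cycle still fails when unrolled. The formulae are exactly those equivalent to an alternating co-Büchi automaton. They include all of ATL⁺, although the original rules must be changed. They do not include $\langle\!\langle 1\rangle\!\rangle\Box\Diamond p$.

**Keywords**: Alternating-time temporal logic, model checking, tableaux, cyclic proofs, tree automata, Büchi definability.

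## 1 Introduction

The logics of the ATL family [AHK02] describe what coalitions of agents can enforce. With perfect recall, model checking is 2EXPTIME-complete for ATL\* [AHK02]. It is PSPACE-complete for the fragment ATL⁺, where temporal operators apply to state formulae only [GKR21].

For CTL\*, Bhat, Cleaveland and Grumberg [BCG95] gave an on-the-fly algorithm that builds a cyclic proof and decides whether a cycle is harmless by inspecting the formulae written on it. Cerrito [Cer21] carried this idea to ATL⁺ with the calculus **MoCOFAP**. A vertex is now a *clause*, a disjunction of assertions about many states. Branching is conjunctive, so a single failing branch refutes the root. A cycle fails when its entry contains only until assertions. This test is *state-blind*: it asks neither which states occur nor which assertion descends from which. An extension to ATL\* is described in [Cer21] as work in progress.

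*We ask which properties can be checked by some calculus of this design.* The design is made precise in Section 3. There are finitely many rules, each assertion is analysed on its own, and all assertions advance together. The success condition is any state-blind one for which failure survives unrolling. Models are finite. We prove the following.

- An ATL\* formula, or more generally a regular property, has such a calculus if and only if it is accepted by an alternating co-Büchi automaton. In that case Cerrito's test on the entry of the cycle suffices (Theorem 1).
- Every ATL⁺ formula has such a calculus. For a non-empty coalition $A$ and an LTL formula $\Phi$, the formula $\langle\!\langle A\rangle\!\rangle\Phi$ has one exactly when $\Phi$ is a persistence formula (Theorem 2).
- With at least two agents, $\langle\!\langle 1\rangle\!\rangle(\Box\Diamond p\wedge\Diamond\Box q)$ remains out of reach even with negation and nested calls to calculi for other regular properties (Theorem 3).

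The positive result for ATL⁺ needs new rules. We show that **MoCOFAP** as published is unsound, and that no success condition on its labelled candidate proofs repairs it (Proposition 1).

The main work is the "only if" part of Theorem 1. A success condition sees all the branches of the model at the same depth, and can both require and forbid the presence of a formula there. It can therefore express non-regular properties, and known limitations of tree automata do not apply to it directly.

Section 2 recalls models and automata. Section 3 defines the calculi and Section 4 gives examples. The theorems are stated and proved in Section 5. Section 6 discusses related work.

## 2 Preliminaries

### 2.1 Models and choices

Fix a finite set $\mathbb A=\{1,\dots,|\mathbb A|\}$ of agents and a finite set $P$ of propositions. A *game form* gives each agent a finite non-empty set of actions. An *$A$-move* assigns an action to each member of the coalition $A$, and a *global move* is an $\mathbb A$-move.

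A *model* is a finite concurrent game model with an initial state $s_0$. Each state $s$ has a valuation $L(s)\subseteq P$, a game form, and a successor $\mathsf{out}(s,\sigma)$ for each global move $\sigma$. A *node* is a finite sequence $z$ of global moves playable from $s_0$, and $s_z$ is the state it reaches. A *branch* is an infinite such sequence.

A *property* is a class of models. We identify a state formula with the class of models where it holds at $s_0$. Strategies have perfect recall, and $[[A]]\Phi$ means $\neg\langle\!\langle A\rangle\!\rangle\neg\Phi$. The letter $Q$ ranges over the quantifiers $\langle\!\langle A\rangle\!\rangle$ and $[[A]]$.

**Definition 1 (Choice).** In a game form, an *$\langle\!\langle A\rangle\!\rangle$-choice* is a set of global moves containing exactly one extension of each $A$-move. An *$[[A]]$-choice* is the set of all extensions of one $A$-move.

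A *$K$-coloured form* $F$ is a game form with a map from its global moves to a finite set $K$. For $U\subseteq K$, we write $F\models Q\bigcirc U$ when every $Q$-choice contains a move with colour in $U$.

This is the usual meaning of $Q\bigcirc$, written in conjunctive normal form as in the (Next) rule of [Cer21].

### 2.2 Automata

**Definition 2 (Rule system, automaton).** A *rule system* $(X,x_0,\delta)$ has a finite set $X$ of *symbols* and an initial symbol $x_0$. For each $x\in X$ and $v\subseteq P$ it has a set $\delta(x,v)$ of *components*. A component is a set of *successor formulae* $Q\bigcirc y$ with $y\in X$. An *automaton* is a rule system with a priority function $\Omega:X\to\mathbb N$.

An infinite sequence is *even* or *odd* according to the greatest priority that occurs infinitely often in it.

An *assertion* is a pair of a state and a symbol, written $s\vdash x$. Acceptance is defined by a game that starts at $s_0\vdash x_0$. At $s\vdash x$, Refuter picks a component in $\delta(x,L(s))$ and Verifier picks some $Q\bigcirc y$ in it. Then Refuter picks a $Q$-choice at $s$ and Verifier picks a move $\sigma$ in it. Play continues at $\mathsf{out}(s,\sigma)\vdash y$. A player who cannot move loses, and Verifier wins the even plays. The model is *accepted* if she has a winning strategy.

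We may give $\delta(x,v)$ as a positive Boolean combination of successor formulae, standing for its conjunctive normal form. The winner is the same if Verifier resolves the disjunctions and Refuter the conjunctions.

A property is *regular* if some automaton accepts it, and *co-Büchi* if some automaton with priorities in $\{0,1\}$ does. These are the automata over concurrent game structures of [SF06]. We use three standard facts.

- Parity games, finite or not, are positionally determined [EJ91].
- Every ATL\* formula is regular [SF06, Sch08]. Regular properties are closed under Boolean operations and under $\langle\!\langle\emptyset\rangle\!\rangle\Box$. The complement is accepted by the *dual* automaton, which exchanges $\wedge$ with $\vee$ and $\langle\!\langle A\rangle\!\rangle$ with $[[A]]$, and adds 1 to the priorities.
- A *thread* of an infinite word $r_0r_1\dots$ of binary relations on a finite set is a sequence $h_0h_1\dots$ with $(h_n,h_{n+1})\in r_n$ for all $n$. The words all of whose threads are even form an ω-regular language, and likewise for odd. Each language is thus recognised by a Büchi automaton and by a deterministic parity automaton (see [Tho97]).

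## 3 State-Blind Calculi

### 3.1 Global overview

We keep the architecture of [Cer21] and leave its ingredients free. The symbols play the role of the closure of a formula, but they may be auxiliary formulae or carry any finite annotation. The components play the role of the conclusions of the static rules. All the static rules between two applications of (Next) are grouped into one step.

### 3.2 Rules

Fix a rule system and a model. A *clause* is a set of assertions, read disjunctively.

**Definition 3 (Expansion).** An *expansion* of a clause $C$ is obtained from two selections.

- (Static) For each $s\vdash x$ in $C$, select a component in $\delta(x,L(s))$.
- (Next) For each state $s$ and each $Q\bigcirc y$ in a component selected at $s$, select a $Q$-choice at $s$.

The expansion consists of all assertions $\mathsf{out}(s,\sigma)\vdash y$ such that $\sigma$ lies in the choice selected for $s$ and some $Q\bigcirc y$.

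If $C$ contains some $s\vdash x$ with $\delta(x,L(s))=\emptyset$, then $C$ has no expansion. This corresponds to the rule (True). The empty clause is its own only expansion.

### 3.3 Proofs

A *lasso* is a sequence of clauses $C_0,\dots,C_{\ell+k}$, with $k\ge1$, such that:

- $C_0=\{s_0\vdash x_0\}$, and each $C_{i+1}$ is an expansion of $C_i$;
- $C_0,\dots,C_{\ell+k-1}$ are distinct, and $C_{\ell+k}=C_\ell$.

Its *entry* is $C_\ell$. Replace each clause by the set of symbols occurring in it. Then $C_0\dots C_{\ell-1}$ and $C_\ell\dots C_{\ell+k-1}$ become words $u$ and $w$ over $2^X$. The pair $(u,w)$ is the *shape* of the lasso.

**Definition 4 (Calculus, proof).** A *calculus* is a rule system together with a set $W$ of pairs of words that is closed under unrolling:
$$(u,w)\in W\ \Longrightarrow\ (uw^a,w^b)\in W\qquad(a\ge0,\ b\ge1).$$
A lasso *fails* if its entry is empty or its shape is in $W$. The calculus *proves* a model if no lasso fails. A property *has a calculus* if some calculus proves exactly its models.

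The set $W$ need not be regular, computable or monotone. Every condition on the infinite word $uw^\omega$ is allowed. So is the condition of [Cer21]: designate some symbols as *until symbols*, and put $(u,w)$ in $W$ when the first letter of $w$ contains only until symbols. We call this an *entry condition*.

## 4 Some examples

**A non-regular property.** Take symbols $x=x_0$ and $y$, with $\delta(y,v)=\bot$ and
$$\delta(x,v)=\begin{cases}\langle\!\langle\mathbb A\rangle\!\rangle\bigcirc x&\text{if }p\in v,\\ \langle\!\langle\mathbb A\rangle\!\rangle\bigcirc x\ \vee\ \langle\!\langle\mathbb A\rangle\!\rangle\bigcirc y&\text{otherwise.}\end{cases}$$
The symbol $y$ is absent after $n+1$ steps exactly when $p$ holds at all nodes of length $n$. Let a lasso fail when some letter of $uw^\omega$ other than the first omits $y$. This calculus refutes exactly the models in which all branches satisfy $p$ at a common depth. That property is not regular [CD16].

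**Two models with the same candidate proofs.** Here we use the rules of [Cer21] as published. There is one agent. Let
$$\beta=\langle\!\langle1\rangle\!\rangle\Box p,\qquad\theta=\langle\!\langle1\rangle\!\rangle\Diamond\beta .$$
The models $\mathcal M_1$ and $\mathcal M_2$ have states $s_0,s_1,s_2$, with $p$ true at $s_1$ and $s_2$ only. Their successors are as follows.

| | from $s_0$ | from $s_1$ | from $s_2$ |
|---|---|---|---|
| $\mathcal M_1$ | $s_0,s_1,s_2$ | $s_1$ | $s_0$ |
| $\mathcal M_2$ | $s_0,s_1,s_2$ | $s_0$ | $s_1$ |

**Proposition 1.** *The assertion $s_0\vdash\theta$ is true in $\mathcal M_1$ and false in $\mathcal M_2$. It has the same* **MoCOFAP** *candidate proofs in both models, and all of them are proofs in the sense of [Cer21].*

*Proof.* In $\mathcal M_1$ the formula $\beta$ holds at $s_1$. In $\mathcal M_2$ it holds nowhere.

Write $\hat\theta$ and $\hat\beta$ for $\langle\!\langle1\rangle\!\rangle\bigcirc\theta$ and $\langle\!\langle1\rangle\!\rangle\bigcirc\beta$. The static rules act identically in the two models. A path that reaches an application of (Next) contains no true literal. Along such a path, the static rules turn $s\vdash\theta$ into $s\vdash\hat\theta,\ s\vdash\beta$. When $p$ holds at $s$, they turn $s\vdash\beta$ into $s\vdash\hat\beta$.

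The first premise of (Next) on a path mentions only $s_0$, and every premise contains $s_0\vdash\hat\theta$. Hence every later premise contains both $\hat\theta$ and $\hat\beta$ at both $s_1$ and $s_2$. In either model, these four assertions produce $\theta$ and $\beta$ at $s_0$ and $s_1$. So the candidate proofs coincide.

No vertex is empty. Every vertex on a cycle is reached after two or more applications of (Next), so it contains $s_1\vdash\beta$ or $s_1\vdash\hat\beta$. Neither is an until assertion, so no path fails. □

Thus the soundness half of [Cer21, Theorem 1] does not hold. Even a condition that reads the whole labelled graph, state names included, cannot make those rules both sound and complete.

## 5 Properties of the calculi

### 5.1 Some basic properties

The first lemma is the usual removal of alternation [MS95, JW95], in the form that we need.

**Lemma 1.** *For every regular property $\varphi$ there are a finite set $D$ with priorities, an element $d_0\in D$, and classes $\Delta(d,v)$ of $D$-coloured forms, such that:*

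1. *If $F\in\Delta(d,v)$ and every statement $Q\bigcirc V$ true in $F$ is true in $G$, then $G\in\Delta(d,v)$.*
2. *A model satisfies $\varphi$ if and only if it has a* run. *A run is a map $\rho$ from nodes to $D$ with $\rho(\varepsilon)=d_0$, which is even along every branch, and such that for every $z$ the form at $s_z$ coloured by $\sigma\mapsto\rho(z\sigma)$ lies in $\Delta(\rho(z),L(s_z))$.*

*Proof.* Let $(Y,y_0,\delta,\Omega)$ accept $\varphi$. Let $D$ be the state set of a deterministic parity automaton for the words of relations on $Y$ all of whose threads are even. We may assume that each state $d$ records the last letter $r_d$ read, and that the initial state $d_0$ records $\{(y_0,y_0)\}$.

Put $F$ in $\Delta(d,v)$ when both of the following hold.

- $F\models\langle\!\langle\emptyset\rangle\!\rangle\bigcirc\{d' : d'\text{ is a successor of }d\}$.
- For every $y$ in the range of $r_d$, every component of $\delta(y,v)$ contains some $Q\bigcirc y'$ such that $F\models Q\bigcirc\{d':(y,y')\in r_{d'}\}$.

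Item 1 is immediate.

Given a run, the second condition lets Verifier move from $s_z\vdash y$ to some $s_{z\sigma}\vdash y'$ with $(y,y')\in r_{\rho(z\sigma)}$. An infinite play is then a thread of an accepted word, so she wins.

Conversely, fix a positional winning strategy for Verifier. Define $\rho(z\sigma)$ as the successor of $\rho(z)$ on the following relation. It contains $(y,y')$ when $y$ is in the range of $r_{\rho(z)}$ and some round consistent with the strategy leads from $s_z\vdash y$, through $\sigma$, to $s_{z\sigma}\vdash y'$. Both conditions hold. Every thread along a branch is a play consistent with the strategy, so $\rho$ is a run. □

The second lemma merges two game forms into one. Its item (a) asks for equality of colour sets, because a success condition can notice that a symbol has disappeared. The game in the proof adapts Pauly's construction [Pau02].

**Lemma 2.** *Let $F$ be $K$-coloured, let $F'$ be $D$-coloured, and let $R\subseteq K\times D$. Suppose that, for all $Q$ and $V\subseteq D$,*
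$$F'\models Q\bigcirc V\ \Longrightarrow\ F\models Q\bigcirc R^{-1}[V].$$
*Then there is a form $G$ with colours in $R$ such that, for every $Q$:*

*(a) for each $Q$-choice of $F$, some $Q$-choice of $G$ has exactly the same set of $K$-colours;*

*(b) if $F'\models Q\bigcirc V$, then $G\models Q\bigcirc(K\times V)$.*

*Proof.* Delete from $K$ and $D$ the colours that do not occur, and restrict $R$. The hypothesis is preserved.

Say that $A$ *forces* $U$ in $F$ if $F\models\langle\!\langle A\rangle\!\rangle\bigcirc U$. Forced sets are non-empty. If two disjoint coalitions force $U$ and $U'$, then any coalition containing both forces $U\cap U'$. Moreover:

- if $A$ forces $V$ in $F'$, then it forces $R^{-1}[V]$ in $F$;
- if $A$ forces $U$ in $F$, then it forces $R[U]$ in $F'$.

The first statement is the hypothesis for $\langle\!\langle A\rangle\!\rangle$. The second follows from the hypothesis for $[[A]]$ and $V=D\setminus R[U]$, since $R^{-1}[V]$ is disjoint from $U$. Taking $A=\emptyset$ shows that $R$ projects onto $K$ and onto $D$.

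An *$A$-box* is a set $R\cap(U\times V)$ such that, for some disjoint $A_1,A_2\subseteq A$, the coalition $A_1$ forces $U$ in $F$ and $A_2$ forces $V$ in $F'$. Its projections are $U\cap R^{-1}[V]$ and $V\cap R[U]$. They are forced by $A$ in $F$ and in $F'$ respectively, so boxes are non-empty. For disjoint $A$ and $B$, the intersection of an $A$-box and a $B$-box is an $(A\cup B)$-box. The only $\emptyset$-box is $R$.

An action of agent $i$ in $G$ consists of:

- either *pass*, or a *proposal* $(A,Y)$ where $i\in A$ and $Y$ is an $A$-box;
- a number modulo $|\mathbb A|$;
- a function choosing an element of each non-empty subset of $R$.

A proposal $(A,Y)$ is *adopted* if every member of $A$ makes it. Distinct adopted proposals have disjoint coalitions. So the intersection $Y^*$ of the adopted boxes, taken to be $R$ if there are none, is non-empty. The sum of the numbers designates an agent. The colour is the element of $Y^*$ chosen by that agent's function.

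We make three observations.

1. If all members of $A$ propose $(A,Y)$, every extension has its colour in $Y$.
2. Let $A\ne\mathbb A$, take any $A$-move, and let the other agents pass. Then $Y^*$ is an $A$-box, and the other agents can make any element of $Y^*$ the colour. For the move in observation 1, $Y^*=Y$.
3. For $r\in R$, fix an action $\alpha_r$ that passes and chooses $r$ from $R$. These actions are distinct, and the colour is $r$ when everybody plays $\alpha_r$.

We prove (b). For $Q=\langle\!\langle A\rangle\!\rangle$, apply observation 1 to the box $R\cap(K\times V)$. For $Q=[[\mathbb A]]$ we have $V=D$, and there is nothing to prove. For $Q=[[A]]$ with $A\ne\mathbb A$, apply observation 2: the second projection of $Y^*$ is forced by $A$ in $F'$, so it meets $V$. By symmetry we also obtain
$$F\models[[A]]\bigcirc U\ \Longrightarrow\ G\models[[A]]\bigcirc(U\times D).\tag{$*$}$$

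We prove (a). Let $U$ be the colour set of a $Q$-choice of $F$.

- If $Q$ is $\langle\!\langle\emptyset\rangle\!\rangle$ or $[[\mathbb A]]$, choices are single moves, and observation 3 applies.
- If $Q=[[A]]$ with $A\neq\mathbb A$, then $A$ forces $U$. Apply observations 1 and 2 to the box $R\cap(U\times D)$, whose first projection is $U$.
- If $Q=\langle\!\langle A\rangle\!\rangle$ with $A\ne\emptyset$, then $F\models[[A]]\bigcirc U$. By $(*)$ we can select, for each $A$-move of $G$, an extension coloured in $U\times D$. For each $r\in R\cap(U\times D)$, we extend the $A$-move in which all members play $\alpha_r$ as in observation 3. Then every element of $U$ is used. □

Now fix a model, a lasso $C_0,\dots,C_{\ell+k}$, and selections producing each of its steps. The *phase* $\bar n$ of $n\in\mathbb N$ is $n$ if $n<\ell$, and $\ell+((n-\ell)\bmod k)$ otherwise.

A *trace* of length $n$ is a sequence
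$$(s_0\vdash x_0)\ \sigma_0\ (s_1\vdash x_1)\ \cdots\ \sigma_{n-1}\ (s_n\vdash x_n)$$
with $s_{j+1}=\mathsf{out}(s_j,\sigma_j)$ that follows the selections. That is, at phase $\bar j$, the component selected for $s_j\vdash x_j$ contains some $Q\bigcirc x_{j+1}$ whose selected choice contains $\sigma_j$. The *node of the trace* is $\sigma_0\dots\sigma_{n-1}$. A symbol occurs in $C_{\bar n}$ exactly when it ends a trace of length $n$.

The third lemma shows that a thin part of the model witnesses all these occurrences.

**Lemma 3.** *There is a prefix-closed regular language $Z$ of nodes, with finitely many infinite branches, such that every symbol occurring in $C_{\bar n}$ ends a trace of length $n$ whose node is in $Z$.*

*Proof.* Let $N$ be the number of triples (phase, state, symbol). A trace of length $n\ge N$ repeats a triple at distance at most $N$. Repeating that segment gives traces of all lengths $n+j\cdot N!$, $j\ge 0$, with the same last symbol. Their nodes form a set $\alpha\beta^*\gamma$.

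For each symbol $x$ and each residue modulo $N!$, consider the traces ending in $x$ whose length is at least $N$ and has that residue. If there are any, apply the construction to a shortest one. Add the nodes of all traces shorter than $N$, and close under prefixes. Each of the finitely many sets $\alpha\beta^*\gamma$ contributes only the infinite branch $\alpha\beta^\omega$. □

### 5.2 The characterisation

**Theorem 1.** *A regular property has a calculus if and only if it is co-Büchi. A co-Büchi automaton with $n$ symbols yields a calculus with $4n$ symbols and an entry condition.*

#### Proof of Theorem 1: from left to right implication

We prove a stronger statement, which is used again in Theorem 3.

**Proposition 2.** *Suppose that a calculus proves every model of a regular property $\varphi$. Then some co-Büchi automaton accepts every model of $\varphi$, and accepts only models that the calculus proves.*

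*Proof.* Let $X$ be the set of symbols of the calculus. Take $D$, $d_0$ and $\Delta$ from Lemma 1.

**Step 1: the automaton.** Let $H=2^X\times D$, with priorities taken from $D$. Let $\mathcal B_0$ be a Büchi automaton for the words of relations on $H$ all of whose threads are odd.

We define a nondeterministic Büchi word automaton $\mathcal B$ over $D$. It is either idle, as in its initial state $b_0$, or engaged in an *attempt*. It may start at most two attempts. On reading $d$ it does one of three things.

- It becomes or stays idle.
- It starts an attempt. It guesses $Y\subseteq X$, and stores $(Y,d)$ and the initial state of $\mathcal B_0$.
- It continues the current attempt, whose stored pair is $h$. It guesses $Y\subseteq X$ and a relation $r$ containing $(h,(Y,d))$, makes a transition of $\mathcal B_0$ on $r$, and stores $(Y,d)$.

A state of $\mathcal B$ is accepting when it holds an accepting state of $\mathcal B_0$. In an accepting run the last attempt never ends, and its stored pairs form a thread of a word accepted by $\mathcal B_0$. Hence *$\mathcal B$ accepts only odd sequences*.

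The co-Büchi automaton $\mathcal C$ has symbols $(V,b)$, where $V\subseteq D$ and $b$ is a state of $\mathcal B$. Its initial symbol is $(\{d_0\},b_0)$. The priority of $(V,b)$ is 1 if $b$ is accepting, and 0 otherwise. Its transitions are
$$\delta_{\mathcal C}((V,b),v)=\bigvee_{d\in V}\ \bigwedge_{b\xrightarrow{d}b'}\ \bigvee_{F'\in\Delta(d,v)}\ \bigwedge_{Q,V':\ F'\models Q\bigcirc V'}Q\bigcirc(V',b').$$
This is a finite formula, since there are only finitely many different innermost conjunctions.

Suppose that a model has a run $\rho$. At node $z$, Verifier picks $d=\rho(z)$, and takes for $F'$ the form at $s_z$ coloured by $\rho$. Whichever $Q\bigcirc V'$ and $Q$-choice Refuter picks, she finds in that choice a move $\sigma$ with $\rho(z\sigma)\in V'$. In an infinite play, the states $b$ form a run of $\mathcal B$ on an even sequence, and such a run is not accepting. So $\mathcal C$ accepts every model of $\varphi$.

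For the rest of the proof, fix a model $\mathcal M$ with a failing lasso of shape $(u,w)$. Fix its selections, and a set $Z$ as in Lemma 3. We show that Refuter wins the game of $\mathcal C$ on $\mathcal M$.

**Step 2: a game that builds models.** For a node $z$ of length $n$, let $X_z=\{x:(s_z\vdash x)\in C_{\bar n}\}$. Define the *class* of $z$ by
$$\kappa(z)=\begin{cases}(\bar n,\ s_z,\ z^{-1}Z)&\text{if }z\in Z,\\ (\bar n,\ X_z)&\text{otherwise.}\end{cases}$$
The set $K$ of classes is finite, because $Z$ is regular. A class $c=\kappa(z)$ determines the phase of $z$ and the set $X_z$, which we also write $X_c$.

Let $F_z$ be the form at $s_z$ coloured by $\sigma\mapsto\kappa(z\sigma)$. When $z\in Z$, its class also determines $s_z$ and $F_z$.

Two players, Builder and Pathfinder, play on $K\times D$ from $(\kappa(\varepsilon),d_0)$. At $(c,d)$, Builder picks a node $z$ of class $c$ and a $(K\times D)$-coloured form $G$ such that:

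- for each $Q$ and each $Q$-choice of $F_z$, some $Q$-choice of $G$ has exactly the same $K$-colours;
- with its $D$-colours alone, $G$ lies in $\Delta(d,L(s_z))$.

Pathfinder then picks a colour occurring in $G$ as the next position. Builder loses if he cannot move. He wins an infinite play if its sequence in $D$ is even.

**Step 3: Builder does not win.** Suppose that he has a positional winning strategy. Define a finite model $\mathcal M^*$ whose states are the positions reachable under this strategy, and whose initial state is the starting position. If he plays $(z_t,G_t)$ at $t$, then $t$ has valuation $L(s_{z_t})$ and form $G_t$, and each global move leads to its colour. The second components of the states give a run, so $\mathcal M^*$ satisfies $\varphi$.

We copy the selections of the lasso into $\mathcal M^*$. Let $t=(c,d)$ and $x\in X_c$. For $t\vdash x$, select the component selected for $s_{z_t}\vdash x$ at the phase of $c$. For each $Q\bigcirc y$ in these components, select a $Q$-choice of $G_t$ with the same $K$-colours as the choice selected in $F_{z_t}$.

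We claim that these selections generate an infinite sequence $C^*_0,C^*_1,\dots$ of clauses, and that $C_n^*$ contains exactly the symbols of $C_{\bar n}$.

First, if $(c,d)\vdash x$ is in $C_n^*$, then $c$ has phase $\bar n$ and $x\in X_c$. This holds for $n=0$. An assertion $(c',d')\vdash y$ produced at $t$ has $c'=\kappa(z_t\sigma)$, where $\sigma$ lies in a choice selected in the lasso for some $Q\bigcirc y$. Thus $c'$ has the next phase and $y\in X_{z_t\sigma}=X_{c'}$. So the selections are always defined, and no new symbol appears.

Second, let $x$ occur in $C_{\bar n}$. Take a trace of length $n$ ending in $x$ whose node is in $Z$. Let $z_j$ be the prefix of length $j$ of that node, and let $x_j$ be the corresponding symbol. We show by induction that $C_j^*$ contains $t\vdash x_j$ for some $t=(\kappa(z_j),d)$. This holds for $j=0$. Since $z_j\in Z$, the nodes $z_t$ and $z_j$ have the same phase, state and coloured form. So the successor formula $Q\bigcirc x_{j+1}$ used by the trace is selected at $t$, and its copied choice contains a move of $K$-colour $\kappa(z_{j+1})$. This completes the induction, so no symbol is lost.

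If the entry of the lasso is empty, then $C^*_\ell$ is empty, and $\mathcal M^*$ has a failing lasso. This contradicts the hypothesis on the calculus.

Otherwise all the $C_n^*$ are non-empty. Each determines the next, so the sequence is ultimately periodic. Choose $a\ge0$ and $b\ge1$ with $C^*_{\ell+ak}=C^*_{\ell+(a+b)k}$. Take the product of $\mathcal M^*$ with a counter that runs from $0$ to $\ell+(a+b)k-1$ and then returns to $\ell+ak$. The product still has a run, so it satisfies $\varphi$. The counter makes the first $\ell+(a+b)k$ clauses distinct, so the same selections give a lasso of shape $(uw^a,w^b)$. This lasso fails, which is again a contradiction.

Hence Pathfinder has a positional winning strategy. Let $E$ be the graph whose vertices are the positions reachable under it. There is an edge $t\to t'$ when $t'$ is his answer to some move of Builder at $t$. *Every infinite path of $E$ is odd.*

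**Step 4: Refuter can stay in $E$.** Let $t=(\kappa(z),d)$ be a vertex of $E$, and let $F'\in\Delta(d,L(s_z))$. Let $R\subseteq K\times D$ consist of the pairs that are not successors of $t$ in $E$.

Suppose that $F_z$, $F'$ and $R$ satisfied the hypothesis of Lemma 2. By that lemma and Lemma 1(1), Builder would have a move $(z,G)$ at $t$ with all its colours in $R$. But Pathfinder's answer to this move is a successor of $t$.

So the hypothesis fails. There are $Q$ and $V'$ with $F'\models Q\bigcirc V'$, and a $Q$-choice $\Sigma$ of $F_z$ with no colour in $R^{-1}[V']$. This means that
$$t\to(\kappa(z\sigma),d')\quad\text{for all }\sigma\in\Sigma\text{ and }d'\in V'.$$

In the game of $\mathcal C$ on $\mathcal M$, let Refuter answer $F'$ with this $Q$, $V'$ and $\Sigma$. Let $z_n$ be the node reached after $n$ rounds, and let $d_n$ be the element of $D$ that Verifier then picks. The pairs $(\kappa(z_n),d_n)$ form a path of $E$.

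**Step 5: Refuter can produce an accepting run of $\mathcal B$.** He has to pick the transition on $d_n$ without knowing the rest of the play. He prepares the following words of relations on $H$ in advance.

For $n\in\mathbb N$, let $r_n$ relate $(Y,d)$ to $(Y',d')$ when
$$((\bar n,Y),d)\to((\overline{n+1},Y'),d').$$
For an infinite branch $\pi$ of $Z$, with prefixes $\pi_n$, let $r_n^\pi$ relate $(\emptyset,d)$ to $(\emptyset,d')$ when
$$(\kappa(\pi_n),d)\to(\kappa(\pi_{n+1}),d').$$
Since $Z$ has finitely many infinite branches, there is a length $m_0$ at which their prefixes are all different.

Every thread of a word $r_mr_{m+1}\dots$, or of a word $r^\pi_{m_0}r^\pi_{m_0+1}\dots$, gives an infinite path of $E$, and so is odd. Thus $\mathcal B_0$ accepts all these words. Refuter fixes an accepting run on each. He keeps $\mathcal B$ idle, except in two situations.

- If $z_{m_0}=\pi_{m_0}$ for an infinite branch $\pi$ of $Z$, he starts an attempt at time $m_0$. As long as $z_n=\pi_n$, he stores $(\emptyset,d_n)$ and follows the word $r^\pi_{m_0}r^\pi_{m_0+1}\dots$ with its fixed run.
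- At the first time $m$ such that $z_m\notin Z$, he starts an attempt. The play never returns to $Z$. From then on he stores $(X_{z_n},d_n)$ and follows the word $r_mr_{m+1}\dots$ with its fixed run.

These transitions are legal by Step 4, and at most two attempts are started. An infinite play either follows an infinite branch of $Z$ or leaves $Z$. In both cases the last attempt follows an accepting run of $\mathcal B_0$ forever. Refuter is never stuck, and priority 1 occurs infinitely often in every infinite play. So $\mathcal C$ rejects $\mathcal M$. □

If the calculus proves exactly the models of $\varphi$, then $\mathcal C$ accepts exactly those models, as required.

#### Proof of Theorem 1: from right to left implication

We use the breakpoint construction of [MH84]. Our rules cannot test whether a breakpoint has been reached, so conjunctive branching guesses it and the entry condition checks it.

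Let $(X,x_0,\delta,\Omega)$ be a co-Büchi automaton. The new symbols are the pairs $(x,\mu)$ with a mark $\mu\in\{\mathsf{wait},\mathsf{new},\mathsf{owe},\mathsf{paid}\}$. The initial symbol is $(x_0,\mathsf{wait})$. The marks *allowed after* $(x,\mu)$ are:

- $\mathsf{wait}$ and $\mathsf{new}$, if $\mu=\mathsf{wait}$;
- $\mathsf{owe}$ only, if $\mu\in\{\mathsf{new},\mathsf{owe}\}$ and $\Omega(x)=0$;
- $\mathsf{paid}$ and $\mathsf{new}$, in the remaining cases.

A component for $(x,\mu)$ and $v$ is obtained from a component of $\delta(x,v)$ by attaching one allowed mark to all its symbols. The until symbols are those marked $\mathsf{new}$.

Suppose that some lasso fails. Let Refuter follow its selections forever, keeping track of the marks. He is never stuck. An infinite play carries the mark $\mathsf{new}$ at each return to the entry. If its priorities were eventually all 0, its marks would eventually all be $\mathsf{owe}$. So Refuter wins.

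Conversely, suppose that Refuter has a positional winning strategy. Its selections generate an ultimately periodic sequence $C_0,C_1,\dots$ of unmarked clauses. Let $N$ be the number of unmarked assertions. In a play consistent with the strategy, any $N+1$ consecutive assertions include one of priority 1. Otherwise Verifier could repeat a cycle of priority 0 forever.

Choose $\ell\ge1$ and $k>N$ with $C_{\ell+k}=C_\ell$. Attach the mark $\mathsf{wait}$ before time $\ell$ and the mark $\mathsf{new}$ at time $\ell$. After that, avoid $\mathsf{new}$ until time $\ell+k$.

At time $\ell+k-1$, an assertion of priority 0 marked $\mathsf{new}$ or $\mathsf{owe}$ would end a segment of $k$ assertions of priority 0. There is no such segment, so $\mathsf{new}$ is allowed everywhere at time $\ell+k$.

Let $C$ be $C_\ell$ with all its symbols marked $\mathsf{new}$. If $C$ is empty, a shortest path to it gives a failing lasso. Otherwise, $C$ is reached through clauses marked only $\mathsf{wait}$, and it lies on a cycle without that mark. A shortest such path and a shortest such cycle form a lasso with entry $C$, and this lasso fails. □

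### 5.3 Consequences for ATL⁺ and ATL\*

An LTL formula $\Phi$ is a *persistence formula* if $\neg\Phi$ is recognised by a deterministic Büchi word automaton [MP90]. For instance, $\Diamond\Box p$ is one and $\Box\Diamond p$ is not.

**Theorem 2.**

1. *Every ATL⁺ formula has a calculus. So has $\langle\!\langle\emptyset\rangle\!\rangle\Phi$, for every LTL formula $\Phi$.*
2. *Let $\Phi$ be an LTL formula. Let $Q$ be $\langle\!\langle A\rangle\!\rangle$ with $A\ne\emptyset$, or $[[A]]$ with $A\neq\mathbb A$. Then $Q\Phi$ has a calculus if and only if $\Phi$ is a persistence formula.*

The negative results use four facts about infinite binary trees.

- **(T1)** Two tree automata that agree on all regular trees agree on all trees [Rab72].
- **(T2)** Every alternating Büchi tree automaton is equivalent to a nondeterministic Büchi tree automaton [MS95].
- **(T3)** Let $\mathcal L$ be ω-regular. If the trees all of whose branches lie in $\mathcal L$ are recognised by a nondeterministic Büchi tree automaton, then $\mathcal L$ is recognised by a deterministic Büchi word automaton [KSV06].
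- **(T4)** Label each node by an owner and a priority in $\{1,2,3\}$. The trees on which the even player wins the resulting parity game are recognised by no alternating tree automaton with priorities in $\{0,1,2\}$ [Arn99, Bra99].

Call a model *binary* if at each state one agent, the owner, has two actions and every other agent has one. Every regular binary tree labelled by valuations and owners is the unravelling of a binary model. On such a model, each $Q\bigcirc y$ is a conjunction or a disjunction over the two successors, depending only on $Q$ and the owner. So our automata induce alternating tree automata with the same priorities.

#### Proof of Theorem 2

For the positive statements we build co-Büchi automata and apply Theorem 1. We work in negation normal form, by induction on the formula. Literals, conjunctions and disjunctions are immediate.

Consider $Q\Phi$, and let $\psi_1,\dots,\psi_m$ be the maximal subformulae of $\Phi$ that begin with a quantifier. By induction they have co-Büchi automata, with initial symbols $x_j$ and transitions $\delta_j$. Read $\Phi$ as an LTL formula over $P$ and fresh atoms $1,\dots,m$. It is monotone in the fresh atoms.

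Take a Büchi word automaton for $\neg\Phi$, which is deterministic unless $Q=\langle\!\langle\emptyset\rangle\!\rangle$. For a persistence formula it exists by definition. For ATL⁺, the formula $\Phi$ is a Boolean combination of formulae $\psi$, $\bigcirc\psi$, $\Box\psi$ and $\psi\,\mathsf U\,\psi'$ with propositional arguments. Each of these and its negation has a deterministic Büchi automaton, and such automata are closed under union and intersection.

Use the states $e$ of this word automaton as new symbols, with priority 1 for accepting states and 0 for the others. Put
$$\delta(e,v)=\bigwedge_{J\subseteq\{1,\dots,m\}}\ \bigwedge_{e\xrightarrow{v\cup J}e'}\Big(Q\bigcirc e'\ \vee\ \bigvee_{j\notin J}\delta_j(x_j,v)\Big).$$

Consider the game in which Refuter repeatedly picks a $Q$-choice and Verifier picks a move in it. By determinacy, Verifier can enforce $\Phi$ when $Q\Phi$ is true, and Refuter can enforce $\neg\Phi$ when it is false.

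If $Q\Phi$ is true, Verifier enforces $\Phi$. Should $J$ omit a true $\psi_j$, she switches to the automaton of $\psi_j$ and wins there. If that never happens, the word read satisfies $\Phi$ by monotonicity, so the run on it is not accepting.

If $Q\Phi$ is false, Refuter enforces $\neg\Phi$ and takes for $J$ the indices of the true $\psi_j$. Any switch loses for Verifier. Otherwise the deterministic run is accepting. When $Q=\langle\!\langle\emptyset\rangle\!\rangle$, he chooses the branch alone, and can fix an accepting run in advance.

For the converse in item 2, suppose that $Q\Phi$ has a calculus. By Theorem 1 it is co-Büchi. Choose an agent in $A$ if $Q=\langle\!\langle A\rangle\!\rangle$, and outside $A$ if $Q=[[A]]$. On binary models owned entirely by this agent, $Q\Phi$ says that some branch satisfies $\Phi$.

By (T1), the dual of the induced tree automaton recognises the trees all of whose branches satisfy $\neg\Phi$. This dual is an alternating Büchi automaton. By (T2) and (T3), $\Phi$ is a persistence formula. □

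In particular $\langle\!\langle1\rangle\!\rangle\Box\Diamond p$ has no calculus, although its negation has one. The CTL\* algorithm of [BCG95] handles such formulae by negation and recursive calls. We show that these devices do not suffice for ATL\*.

**Definition 5 (Layered calculus).** Let $\varphi_1,\dots,\varphi_n$ be regular properties, and let $p_1,\dots,p_{n-1}$ be fresh propositions. A model over $P\cup\{p_j:j<i\}$ is *correctly marked* if, at every reachable state, each $p_j$ holds exactly when $\varphi_j$ holds from that state.

A *layered calculus* for $\varphi_n$ gives, for each $i$, a calculus over $P\cup\{p_j:j<i\}$. On correctly marked models, this calculus must prove exactly $\varphi_i$, or exactly its complement.

**Theorem 3.** *A property with a layered calculus is accepted by an automaton with priorities in $\{0,1,2\}$. If there are at least two agents, $\langle\!\langle1\rangle\!\rangle(\Box\Diamond p\wedge\Diamond\Box q)$ has no layered calculus.*

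#### Proof of Theorem 3

We show by induction on $i$ that both $\varphi_i$ and its complement have automata with priorities in $\{0,1,2\}$. Write $x_i^+,\delta_i^+$ and $x_i^-,\delta_i^-$ for their initial symbols and transitions. By symmetry, assume that the $i$th calculus proves $\varphi_i$.

The correctly marked models of $\varphi_i$ form a regular property, and the calculus proves all of them. Proposition 2 gives a co-Büchi automaton $\mathcal C$ that agrees with $\varphi_i$ on correctly marked models. Eliminate the fresh propositions by setting
$$\delta(x,v)=\bigvee_{J\subseteq\{p_j:\,j<i\}}\Big(\delta_{\mathcal C}(x,v\cup J)\wedge\bigwedge_{p_j\in J}\delta_j^+(x_j^+,v)\wedge\bigwedge_{p_j\notin J}\delta_j^-(x_j^-,v)\Big).$$
Verifier loses if she picks an incorrect $J$, and Refuter loses if he challenges a correct one. So this automaton accepts $\varphi_i$. The dual of $\mathcal C$ has priorities in $\{1,2\}$, and the same substitution in it gives the complement. This completes the induction.

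Now take binary models whose states are owned by agents 1 and 2 and carry priorities in $\{1,2,3\}$. Let $p$ mean that the priority is 2, and let $q$ mean that it is not 3. The formula of the theorem then says that agent 1 wins the parity game as the even player. A layered calculus for it would contradict (T1) and (T4). □

## 6 Conclusions and related work

Within the design of Section 3, the entry condition of [Cer21] is as strong on regular properties as any state-blind condition. With suitable rules it covers ATL⁺, and no choice of rules and condition covers ATL\*. A tableau for the whole logic must leave this design, for example by following traces, by comparing states, or by using annotations that grow with the model.

The closest earlier results are Rabin's separation of Büchi tree automata from general ones [Rab70], and the theorem (T3) of Kupferman, Safra and Vardi [KSV06]. They concern acceptance conditions evaluated on each branch separately. Theorem 1 shows that they also bind arbitrary conditions on the sets of symbols found at each depth. Theorems 2 and 3 combine it with those results and with the strictness of the alternation hierarchy [Arn99, Bra99].

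Chatterjee and Doyen [CD16] study particular properties that synchronise all branches. Löding and Thomas [LT24] study deterministic automata on finite trees that accept by the exact set of states reached at the frontier. We know of no earlier characterisation of the regular properties definable by conditions on the symbol sets of all levels.

Several tools in our proofs are borrowed. The game of Step 2 is a variant of the emptiness game for tree automata [GH82]. Certifying a run graph of bounded width by a Büchi condition is an idea used by Kupferman and Vardi [KV05]. Lemma 2 plays the role that disjunctive bases play in [EV19]. The marks of Section 5.2 come from [MH84], and are related to the focus annotations of [LS01, MV21].

Our results concern the existence of calculi. They do not settle the question of [Cer21] whether a search of this kind can meet the PSPACE bound for ATL⁺. It would also be interesting to know what is gained when (Next) may advance only some assertions, or when the success condition sees which symbols share a state. Step 3 of our proof covers neither case.

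## References

[AHK02] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[Arn99] A. Arnold. The μ-calculus alternation-depth hierarchy is strict on binary trees. *RAIRO Theor. Inform. Appl.* 33, 1999.

[BCG95] G. Bhat, R. Cleaveland, O. Grumberg. Efficient on-the-fly model checking for CTL\*. *LICS*, 1995.

[Bra99] J. C. Bradfield. Fixpoint alternation: arithmetic, transition systems, and the binary tree. *RAIRO Theor. Inform. Appl.* 33, 1999.

[CD16] K. Chatterjee, L. Doyen. Computation tree logic for synchronization properties. *ICALP*, 2016. arXiv:1604.06384.

[Cer21] S. Cerrito. Tableaux like model checking on-the-fly for ATL⁺. arXiv:2107.05378, 2021.

[EJ91] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[EV19] S. Enqvist, Y. Venema. Disjunctive bases: normal forms and model theory for modal logics. *Log. Methods Comput. Sci.* 15(1), 2019.

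[GH82] Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.

[GKR21] V. Goranko, A. Kuusisto, R. Rönnholm. Game-theoretic semantics for ATL⁺ with applications to model checking. *Inf. Comput.* 276, 2021.

[JW95] D. Janin, I. Walukiewicz. Automata for the modal μ-calculus and related results. *MFCS*, 1995.

[KSV06] O. Kupferman, S. Safra, M. Y. Vardi. Relating word and tree automata. *Ann. Pure Appl. Logic* 138, 2006.

[KV05] O. Kupferman, M. Y. Vardi. Safraless decision procedures. *FOCS*, 2005.

[LS01] M. Lange, C. Stirling. Focus games for satisfiability and completeness of temporal logic. *LICS*, 2001.

[LT24] C. Löding, W. Thomas. On the Boolean closure of deterministic top-down tree automata. arXiv:2401.06596, 2024.

[MH84] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.

[MP90] Z. Manna, A. Pnueli. A hierarchy of temporal properties. *PODC*, 1990.

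[MS95] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.* 141, 1995.

[MV21] J. Marti, Y. Venema. Focus-style proof systems and interpolation for the alternation-free μ-calculus. arXiv:2103.01671, 2021.

[Pau02] M. Pauly. A modal logic for coalitional power in games. *J. Log. Comput.* 12(1), 2002.

[Rab70] M. O. Rabin. Weakly definable relations and special automata. In *Mathematical Logic and Foundations of Set Theory*, North-Holland, 1970.

[Rab72] M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

[Sch08] S. Schewe. ATL\* satisfiability is 2EXPTIME-complete. *ICALP*, 2008.

[SF06] S. Schewe, B. Finkbeiner. Satisfiability and finite model property for the alternating-time μ-calculus. *CSL*, 2006.

[Tho97] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3, Springer, 1997.
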